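\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\myparagraph}[1]{\vspace{1.5mm}\noindent{\bf\boldmath #1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\perf}{\mathcal{P}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bQ}{\mathbf{Q}}

\title{A Short Proof of Truth-Revelation in\\ Unit-Cost Participatory Budgeting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the epistemic model of Participatory Budgeting (PB) of Han, Ivaniuk, Elkind, and Xia, agents report independent noisy signals about a fixed set of projects. Their main theorem says that if the projects have unit cost, and better projects are more likely to be approved, then six common rules select an optimal set with probability tending to 1 as the electorate grows. The original proof analyzes the randomness rule by rule. We give one short proof for all six rules. Its only probabilistic step is that a more likely ballot is cast more often in a large election; the rest is a deterministic comparison of ballots that differ by swapping two projects. We also obtain a short proof of their guarantee for approval voting when the ratio of costs is bounded.
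\end{abstract}

\section{Introduction}

In participatory budgeting (PB), the residents of a city vote on which public projects to pay for out of a limited budget~\citep{cabannes}. Many PB rules are designed to represent groups of voters proportionally~\citep{peters2021}. When voters are unsure which projects will work, a rule has a second job: it should pool their information and find the good projects. For two alternatives and independent, competent voters, the jury theorem of \citet{condorcet} shows that majority voting does this.

\citet{han2026} proved a jury theorem for PB. They assume that costs are equal, that agents vote their independent signals, and that better projects are more likely to produce a positive signal. They show that Approval Voting, Proportional Approval Voting (PAV), Greedy Cover, Phragm\'en's rule, and two completions of the Method of Equal Shares (MES) all find an optimal set of projects in the limit. It is easy to see that better projects receive more approvals in a large election. This alone, however, does not prove the theorem.

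\begin{ex}\label{ex:motive}
A town can fund two of three unit-cost projects $a$, $b$, and $x$. Four residents vote $\{a,x\}$, one votes $\{x\}$, and three vote $\{b\}$. Project $a$ has more approvals than $b$. Yet PAV, Greedy Cover, and Phragm\'en's rule all fund $\{x,b\}$, because the supporters of $a$ count for less once they are served by $x$.
\end{ex}

How much an agent counts depends on the whole profile, so in the epistemic model it is random and correlated with the votes being counted. The original proof controls the resulting scores, loads, and payments by separate estimates. This raises the following question.

\begin{center}
\textbf{Is there one simple reason why all these rules reveal the truth?}
\end{center}

\subsection{Our Contribution}

\myparagraph{Unit costs (Section~\ref{sec:unit}).}
We reprove Theorem~1 of \citet{han2026}, with the same hypotheses and the same six rules (Theorem~\ref{thm:unit}). If $a$ is better than $b$, then replacing $b$ by $a$ in a ballot gives a more likely ballot, which in a large election is cast more often. We show that on \emph{every} profile with this property, none of the rules selects $b$ without $a$ (Lemma~\ref{lem:swap}). Selecting $b$ would mean that $b$ does at least as well as $a$ in a weighted vote in which the two ballots of each swapped pair have equal weight, and $a$ wins that vote pair by pair. The weights never have to be estimated. The only outside result needed is the weak law of large numbers.

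\myparagraph{General costs (Section~\ref{sec:general}).}
Under the same assumptions on signals, the lemma also shows that, with probability tending to 1, none of the six rules funds a project while rejecting a better one that costs no more (Corollary~\ref{coro:general}). Finally, we give a short proof of Theorem~3 of \citet{han2026}: if costs differ by a factor of at most $\alpha>1$, Approval Voting asymptotically obtains at least a $1/\lceil\alpha\rceil$ fraction of the optimal utility (Theorem~\ref{thm:general}).

\subsection{Related Work and Discussion}

\myparagraph{The original proof}
\citep[Appendix~B]{han2026} has six cases and three auxiliary lemmas. For PAV, it compares the expected scores of committees and shows that the scores concentrate. For Greedy Cover, it uses an induction over rounds, together with a proof that linearly many agents stay uncovered. For Phragm\'en's rule and MES, it proves uniform concentration within groups of agents and carries the error terms through the loads and payments. We keep two of its ideas. The first is that agents who agree on the earlier winners are in the same state, so projects can be compared within groups of such agents. The second is to evaluate a rival project at the MES price of the selected one (their Claim~5b). Our contribution is to isolate one condition on the profile, with no error terms and no reference to any rule, that suffices for all six rules. All the estimates just listed are then unnecessary.

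\myparagraph{The epistemic perspective on voting}
offers two further precedents. For ranked ballots, \citet{cps2016} study rules that respect a dominance relation in the profile, and noise models that produce this relation in the limit. Our proof has the same two parts. For approval ballots, \citet{ckkk2020} pair ballots by exchanging alternatives in order to compare the expected scores of committees. Their results concern score-maximizing rules such as PAV. We apply the pairing to the realized profile, which lets it handle sequential rules as well. \citet{rey2023} consider a different criterion, and show that Phragm\'en's rule and MES are not maximum likelihood estimators even with unit costs.

\myparagraph{Weighted votes and greedy algorithms.}
Describing proportional rules by reweighting ballots goes back to Thiele and Phragm\'en; see \citet{janson2016}. The sum over quality thresholds in the proof of Theorem~\ref{thm:general} is a standard device in the analysis of greedy algorithms~\citep{korte1978}.

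\section{Preliminaries}

There are $n$ agents and a set $\A$ of $m$ alternatives. Alternative $j$ costs $c_j>0$, and $c(W)=\sum_{j\in W}c_j$. Given a budget $B\ge\max_j c_j$, a set $W\subseteq\A$ is \emph{feasible} if $c(W)\le B$. In the \emph{unit-cost setting}, every $c_j$ is 1 and $B$ is an integer.

Agent $i$ casts a ballot $S_i\subseteq\A$. We write $N_j=\{i: j\in S_i\}$ for the approvers of $j$, and $h(S)$ for the number of agents whose ballot is exactly $S$. A rule maps the profile $(S_1,\dots,S_n)$ to a feasible set. Ties may be broken in any way. All the rules below except PAV add alternatives one at a time. During such a process, an alternative is \emph{available} if it is unselected and fits in the remaining budget.

\myparagraph{Approval Voting} (AV) adds an available alternative with the most approvers, until none is available.

\myparagraph{Greedy Cover} does the same, but counts only \emph{uncovered} agents, that is, those who approve nothing selected so far.

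\myparagraph{Proportional Approval Voting} (PAV) returns a feasible set $W$ that maximizes the score $\sum_i\sum_{t=1}^{|S_i\cap W|}1/t$.

\myparagraph{Phragm\'en} gives each agent $i$ a balance $\beta_i$ that starts at 0 and grows at unit speed. As soon as the approvers of an available alternative $j$ hold $c_j$ in total, $j$ is added and their balances return to 0. The rule stops when no available alternative has an approver.

\myparagraph{Method of Equal Shares} (MES)~\citep{peters2021} starts with balances $\beta_i=B/n$. The \emph{price} of an available alternative $j$ is the least $\rho$ with $\sum_{i\in N_j}\min(\beta_i,\rho)\ge c_j$, if such a $\rho$ exists. The rule adds an alternative with the lowest price $\rho$ and charges each of its approvers $\min(\beta_i,\rho)$. It stops when no available alternative has a price. The rule MES+$r$ then runs $r$ on the unselected alternatives with the unspent budget.

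\medskip
Throughout, we let
\[
\R=\{\text{AV},\ \text{Greedy Cover},\ \text{PAV},\ \text{Phragm\'en},\ \text{MES+AV},\ \text{MES+Phragm\'en}\}.
\]

\section{An Epistemic Model for PB}

We use the model of \citet{han2026}. Each alternative $j$ has a hidden \emph{quality} $L_j\in\{0,1,\dots,\bar\ell\}$, and $\bL=(L_j)_{j\in\A}$. An \emph{information structure} specifies a number $\bQ_j^\ell\in(0,1)$ for each alternative $j$ and quality $\ell$. Given $\bL$, each agent receives a positive signal about $j$ with probability $\bQ_j^{L_j}$, independently across agents and alternatives. Voting is \emph{informative}: an agent approves exactly the alternatives for which her signal is positive.

The utility $v$ of an outcome is either the \emph{normal utility} $v^N(W)=\sum_{j\in W}L_j$ or the \emph{cost-proportional utility} $v^C(W)=\sum_{j\in W}c_jL_j$. With unit costs the two are equal. An \emph{environment} consists of the alternatives, costs, budget, quality range, information structure, and utility, all of which stay fixed as $n$ grows. (The original model also has a prior on $\bL$, which plays no role here.) The \emph{performance} of a rule $r$ is
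\begin{equation}\label{eq:perf}
\perf(r,n)=\min_{\bL}\ \frac{\mathbb{E}\,[\,v(r(S_1,\dots,S_n))\mid\bL\,]}{\max_{W\text{ feasible}}v(W)},
\end{equation}
where $0/0$ is read as 1. Clearly $\perf(r,n)\le1$.

\section{Performance of PB Rules}

The results need the following link between signals and qualities.

\begin{dfn}[\citealp{han2026}]
An environment is \emph{quality dominant} if $\bQ_j^\ell>\bQ_{j'}^{\ell'}$ for all $j,j'\in\A$ and all qualities $\ell>\ell'$.
\end{dfn}

\subsection{Unit Cost: One Argument for Six Rules}\label{sec:unit}

\begin{thm}[\citealp{han2026}, Theorem~1]\label{thm:unit}
If the environment is quality dominant and has unit costs, then $\lim_{n\to\infty}\perf(r,n)=1$ for every $r\in\R$.
\end{thm}

Everything we need to know about the rules is contained in one deterministic lemma. We state it for general costs, since this takes no extra work.

\begin{dfn}
In a given profile, an alternative $a$ \emph{swap-dominates} another alternative $b$ if
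\[
h(T\cup\{a\})>h(T\cup\{b\})\qquad\text{for every }T\subseteq\A\setminus\{a,b\}.
\]
\end{dfn}

In Example~\ref{ex:motive}, this condition fails at $T=\emptyset$.

\begin{lem}\label{lem:swap}
If $a$ swap-dominates $b$ and $c_a\le c_b$, then no rule in $\R$ selects $b$ without selecting $a$.
\end{lem}

\begin{proof}
Suppose that the outcome $W$ contains $b$ but not $a$. Give each agent $i$ the weight $w_i\ge0$ shown below. For a sequential rule, use the row of the phase that adds $b$, and read off the weights at the moment $b$ is chosen, before any update.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
$b$ is selected by & weight $w_i$\\
\midrule
AV & $1$\\
Greedy Cover & $1$ if $i$ is uncovered, and $0$ otherwise\\
Phragm\'en & $\beta_i$\\
MES & $\min(\beta_i,\rho)$, where $\rho$ is the price of $b$\\
PAV & $1/(1+|S_i\cap(W\setminus\{b\})|)$\\
\bottomrule
\end{tabular}
\end{center}
Write $w(N_j)=\sum_{i\in N_j}w_i$. Since $c_a\le c_b$, the budget allowed the rule to take $a$ in place of $b$. It took $b$, so
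\begin{equation}\label{eq:chosen}
w(N_a)\le w(N_b).
\end{equation}
For AV and Greedy Cover, this is the selection criterion. For PAV, the two sides are the gains in score from adding $a$ or $b$ to $W\setminus\{b\}$. For Phragm\'en and MES, we have $w(N_a)\le c_a\le c_b\le w(N_b)$: if $w(N_a)$ exceeded $c_a$, then by continuity $a$ would have been added earlier (Phragm\'en) or would have a price below $\rho$ (MES).

Next, agents who approve the same members of $W\setminus\{b\}$ have the same weight. For PAV this is immediate. In a sequential rule, such agents start in the same state, and every selection before $b$ treats them alike. Moreover, an agent who approves no member of $W\setminus\{b\}$ has positive weight, since she is uncovered and has paid nothing (the elapsed time and the price $\rho$ are positive because $c_b>0$). As $W\setminus\{b\}$ contains neither $a$ nor $b$, we can therefore write $w_i=f(S_i\setminus\{a,b\})$ for a function $f\ge0$ with $f(\emptyset)>0$. Agents who approve both $a$ and $b$ cancel, and swap dominance gives
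\[
w(N_a)-w(N_b)=\sum_{T\subseteq\A\setminus\{a,b\}}f(T)\,\bigl(h(T\cup\{a\})-h(T\cup\{b\})\bigr)>0.
\]
This contradicts~\eqref{eq:chosen}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
Fix $\bL$ and let $p_j=\bQ_j^{L_j}$. Each agent casts the ballot $S$ with probability $\pi(S)=\prod_{j\in S}p_j\prod_{j\notin S}(1-p_j)>0$. If $L_a>L_b$, then $p_a>p_b$, so
\begin{equation}\label{eq:ratio}
\frac{\pi(T\cup\{a\})}{\pi(T\cup\{b\})}=\frac{p_a}{p_b}\cdot\frac{1-p_b}{1-p_a}>1\qquad\text{for every }T\subseteq\A\setminus\{a,b\}.
\end{equation}
By the weak law of large numbers, $h(S)/n\to\pi(S)$ in probability for each of the finitely many ballots $S$. Hence the following event has probability tending to 1:
\begin{center}
$\E$: every alternative has an approver, and $a$ swap-dominates $b$ whenever $L_a>L_b$.
\end{center}

On $\E$, every rule in $\R$ selects $\min(B,m)$ alternatives: the sequential rules do not stop sooner, and adding an alternative strictly raises the PAV score. By Lemma~\ref{lem:swap}, no rejected alternative has higher quality than a selected one. So the outcome consists of $\min(B,m)$ alternatives of highest quality, and is optimal. The ratio in~\eqref{eq:perf} is thus at least $\Pr[\E\mid\bL]$, which tends to 1 for each of the finitely many vectors $\bL$.
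\end{proof}

\begin{remark}[Correlated signals]
The proof uses only $\pi>0$ and the inequality in~\eqref{eq:ratio}. It therefore applies whenever, given $\bL$, the ballots are drawn independently from a fixed distribution with these two properties. Both are preserved under mixtures. For instance, each agent may independently draw her own quality dominant information structure from a common distribution, so that some agents are more lenient than others.
\end{remark}

\begin{remark}[Rate]\label{rem:rate}
Theorem~\ref{thm:unit} asserts no rate, but the convergence is exponential in $n$. Let $\gamma$ be the least positive difference between two numbers in $\{0\}\cup\{\pi(S):S\subseteq\A\}$. Then $\E$ holds if $|h(S)/n-\pi(S)|<\gamma/2$ for all $S$. The inequality $\Pr[|h(S)/n-\pi(S)|\ge t]\le2e^{-2nt^2}$ of \citet{hoeffding} shows that $\E$ fails with probability at most $2^{m+1}e^{-n\gamma^2/2}$. Since $\gamma\le2^{-m}$, the rule-specific estimates in the original proof can give much better constants, notably for AV.
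\end{remark}

\subsection{General Cost: Two Consequences}\label{sec:general}

The proof that $\Pr[\E\mid\bL]\to1$ makes no use of the costs. Lemma~\ref{lem:swap} therefore gives the following.

\begin{coro}\label{coro:general}
Fix a quality dominant environment with arbitrary costs, and a quality vector $\bL$. With probability tending to 1, every rule in $\R$ that selects an alternative $b$ also selects each alternative $a$ with $L_a>L_b$ and $c_a\le c_b$.
\end{coro}

This does not imply optimality. Indeed, \citet[Theorem~2]{han2026} show that with unrestricted costs no rule can guarantee a performance above $1/2$. Their guarantee for bounded costs, however, also follows quickly from the event $\E$.

\begin{thm}[\citealp{han2026}, Theorem~3]\label{thm:general}
Let $\alpha>1$. If the environment is quality dominant and $\max_jc_j\le\alpha\min_jc_j$, then $\liminf_{n\to\infty}\perf(\mathrm{AV},n)\ge1/\lceil\alpha\rceil$, for both $v^N$ and $v^C$.
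\end{thm}

\begin{proof}
Scale the costs and the budget so that all costs lie in $[1,\alpha]$, and let $k=\lceil\alpha\rceil\ge2$. Fix $\bL$, let $W^*$ be optimal, and let $W$ be the outcome of AV. It suffices to show that $v(W^*)\le k\,v(W)$ on $\E$. On this event, alternatives of higher quality have more approvers, as we see by summing the swap-dominance inequalities over $T$.

Fix a threshold $\ell\ge1$. Let $X$, $Y$, and $Z$ be the sets of alternatives of quality at least $\ell$ in $W\setminus W^*$, $W^*\setminus W$, and $W\cap W^*$, respectively. We claim that
\begin{equation}\label{eq:level}
|Y|\le k\,|X|\qquad\text{and}\qquad c(Y)\le k\,c(X).
\end{equation}
We may assume that $Y\neq\emptyset$; let $j$ be its cheapest member. While $j$ is available, AV neither stops nor adds an alternative of quality below $\ell$. Since $j$ is never added, $c(X)+c(Z)+c_j>B\ge c(Y)+c(Z)$. Hence
\[
|Y|-1\le c(Y\setminus\{j\})<c(X)\le k\,|X|.
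\]
By integrality $|Y|\le k\,|X|$, and in particular $X\ne\emptyset$. If $|Y|=1$, then $c(Y)\le\alpha\le k\,c(X)$. Otherwise $c(Y)\le2\,c(Y\setminus\{j\})<k\,c(X)$. This proves~\eqref{eq:level}.

Summing~\eqref{eq:level} over $\ell=1,\dots,\bar\ell$ counts each alternative as many times as its quality. We obtain $v(W^*\setminus W)\le k\,v(W\setminus W^*)$, from the first inequality for $v^N$ and from the second for $v^C$. Adding $v(W\cap W^*)$ to both sides gives $v(W^*)\le k\,v(W)$.
\end{proof}

\section{Future Work}

Swap dominance compares exponentially many pairs of ballots, so the bound in Remark~\ref{rem:rate} is useful only when there are few projects. It would be interesting to determine how many agents each rule actually needs, as a function of $m$, $B$, and the gaps between signal probabilities. A second direction is to turn Corollary~\ref{coro:general} into utility guarantees for the proportional rules when the ratio of costs is bounded.

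\end{document}
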